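\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{myrem}[thm]{Remark}
\newenvironment{sketch}{\begin{proof}[Proof Sketch]}{\end{proof}}

\newcommand{\hatmu}{\hat\mu}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EG}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\tilO}{\tilde O}
\newcommand{\Cst}{C^{\mathrm{st}}}
\newcommand{\Cdt}{C^{\mathrm{dt}}}
\newcommand{\Cab}{C^{\mathrm{ab}}}
\newcommand{\Cgr}{C^{\mathrm{gr}}}

\title{A Short Analysis of Adaptive Resetting in\\
Globally Nonstationary Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

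\begin{document}
\maketitle

\begin{abstract}
We study multi-armed bandits whose arms all change together. Komiyama,
Fouch\'e, and Honda showed that their adaptive resetting bandit (ADR-bandit)
has regret $\tilO(\sqrt{MKT})$ under $M$ such changes, and
$\tilO(\sqrt K\,T^{1-d/3})$ under such drift at speed $T^{-d}$. We give a
short, self-contained proof for the same algorithm under the same hypotheses.
It rests on two observations. First, every subwindow is a suffix of a prefix,
so two comparisons made by the change detector control its mean. Second,
altering the rewards of the first round alone makes every gap large, so the
regret between resets has a bound that adds up linearly. Under gradual
changes, the proof also shows that the monitoring parameter need not be tuned
to the speed of the drift.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

In a multi-armed bandit problem, a learner pulls one of $K$ arms in each of
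$T$ rounds and sees only the reward of that arm. When the reward distributions
can change, the learner usually has to revisit arms that looked bad. This is
unnecessary if the changes are \emph{global}, as when all the sensors of a
plant respond to its operating state, because any one arm then reveals a
change.

\citet{kfh}, henceforth KFH, built ADR-bandit on this idea. It runs a
stationary base algorithm, keeps monitoring an arm that the base algorithm
favors, and starts over when an adaptive windowing test raises an alarm. Their
main results are its regret bounds in stationary, abrupt, and gradual
environments (their Theorems 18, 21, and 23).\footnote{Statement numbers, and
our comments on the proofs, refer to the version arXiv:2107.11419.} The gradual
bound takes the most work. Our aim is a simpler proof of these bounds.

\subsection{Challenges in the analysis}

The first difficulty is to show that little drift can accumulate without an
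alarm. The test compares only the two sides of a split window, whereas drift
concerns two arbitrary times. KFH connect the two through a chain of
comparisons among subblocks of their monitoring schedule.

The second difficulty is that the guarantee of the base algorithm depends on
the gaps between the arms. These may be tiny at a reset, and the resets occur
at random times. KFH handle this arm by arm and then apply the Cauchy--Schwarz
and Jensen inequalities, separately for each type of environment.

\subsection{Contributions}

We replace the first argument by a deterministic fact about the test, which
does not mention the schedule (Section~\ref{sec:test}). We replace the second
by a perturbation of a single round (Section~\ref{sec:mab}). One reduction then
bounds the regret by the number of resets and the total drift between them, and
both nonstationary theorems follow from it on one concentration event
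(Section~\ref{sec:adr}). Table~\ref{tbl} summarizes the differences. The only
outside result used in the proofs is Hoeffding's lemma.

\begin{table}[h]
\centering\small
\caption{The two analyses of ADR-bandit. The last two rows concern gradual
changes at speed $b=T^{-d}$.}\label{tbl}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ll}
 & KFH & This paper\\ \hline
Windows without an alarm & comparisons of subblocks
  & two splits (Lemma~\ref{lem:quiet})\\
Windows with an alarm & a second concentration event
  & the same event (Lemma~\ref{lem:alarm})\\
Summing between resets & arm by arm, once per theorem
  & linearly, once (Lemma~\ref{lem:reduction})\\
Speeds covered by the proof & $d<1$ & all\\
Monitoring parameter & $N=\tilde\Theta((bK)^{-2/3})$
  & any $N=\tilO((bK)^{-2/3})$
\end{tabular}
\end{table}

KFH also bound the estimation error of adaptive windowing on a single stream,
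and show that Thompson sampling is an admissible base algorithm. Those are
separate results, which we neither use nor reprove.

\section{Related Work}

\subsection{Change detection}

The test is a variant of ADWIN \citep{bifet}. Comparing estimates on nested
windows goes back to \citet{lepski}, and \citet{mazzetto} use it for learning
under unknown drift. \citet{gafni} use the silence of a similar test to bound
the harm done by missed changes in one stream. Lemma~\ref{lem:quiet} is an
elementary statement in the same spirit.

\subsection{Nonstationary bandits}

\textit{Active methods:} Restarting on detection, with forced exploration, is
analyzed by \citet{cao}, \citet{besson}, and \citet{dal}. Our induction over
changepoints is the usual one in this line of work. Counting restarts by the
change that each one certifies appears in \citet{ago}, and \citet{weiluo} also
assume a base algorithm that tolerates drift. \citet{mukherjee} removed forced
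exploration for abrupt changes that affect all arms. \citet{zhuang} extend the
framework of KFH to mixed abrupt and gradual changes in a network application.

\textit{Passive methods:} Discounting, sliding windows \citep{garivier}, and
periodic restarts \citep{besbes} forget at a preset rate, even when nothing
changes.

The closest work is KFH itself, and we know of no independent proof of its
theorems. We keep three of its ideas: charging monitoring pulls to base pulls,
leaving slack between the confidence radius and the alarm threshold, and adding
up the drift over logarithmically many blocks. Trading an allowance of $\gamma$
per round against $K\log T/\gamma$ is classical \citep[Chapter~7]{ls}. The
classical argument uses a bound for each arm, which Lemma~\ref{lem:gapfree}
does not need.

\section{Analysis of the ADWIN Test}\label{sec:test}

\subsection{Data streams}

Let $K,T\ge2$. An \emph{environment} is an array of independent rewards
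$x_{i,t}\in[0,1]$ with means $\mu_{i,t}$, for $i\in[K]$ and $t\in[T]$. In round
$t$, the learner chooses $I(t)$ and then sees $x_{I(t),t}$.

A \emph{window} is an interval of rounds. Let $n_{i,W}$ be the number of pulls
of arm $i$ in a window $W$. If $n_{i,W}\ge1$, let $\hatmu_{i,W}$ and
$\mu_{i,W}$ be the averages of $x_{i,t}$ and $\mu_{i,t}$ over these pulls. The
\emph{oscillation} of $i$ on $W$ is $\max_{s,t\in W}|\mu_{i,s}-\mu_{i,t}|$. Put
\[
\lambda=\log(T^3),\qquad r(n)=\sqrt{\frac{\lambda}{2n}},\qquad
\rho(n)=\sqrt{\frac{\lambda-1}{2n}}<r(n).
\]

\begin{prop}[Uniform concentration]\label{prop:good}
Let $\EG$ be the event that $|\hatmu_{i,W}-\mu_{i,W}|\le\rho(n_{i,W})$ for all
$i$ and $W$ with $n_{i,W}\ge1$. For any learner, $\Pr[\EG^c]\le6K/T$.
\end{prop}

This is the usual union bound; see Appendix~\ref{app:good}.

\subsection{Windows with and without an alarm}

The following is the test of KFH at their confidence level $\delta=T^{-3}$.

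\begin{mydef}[Alarm]
A window \emph{raises an alarm} if, for some arm $i$, it splits into
consecutive windows $A,B$ with $n_{i,A},n_{i,B}\ge1$ and
\[
|\hatmu_{i,A}-\hatmu_{i,B}|\ge r(n_{i,A})+r(n_{i,B}).
\]
\end{mydef}

\begin{lem}[An alarm certifies a change]\label{lem:alarm}
On $\EG$, if $W$ raises an alarm, then some arm has oscillation at least
$(2\lambda|W|)^{-1/2}$ on $W$.
\end{lem}

\begin{proof}
The function $r-\rho$ is decreasing, and
$\sqrt\lambda-\sqrt{\lambda-1}\ge1/(2\sqrt\lambda)$. For the arm and split that
raise the alarm, we thus have
$|\mu_{i,A}-\mu_{i,B}|\ge2\bigl(r(|W|)-\rho(|W|)\bigr)\ge(2\lambda|W|)^{-1/2}$.
\end{proof}

\begin{lem}[Without an alarm, all subwindows agree]\label{lem:quiet}
Suppose that no prefix of $W$, including $W$ itself, raises an alarm. Then, for
every arm $i$ and window $J\subseteq W$ with $n_{i,J}\ge1$,
\[
|\hatmu_{i,J}-\hatmu_{i,W}|\le4r(n_{i,J}).
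\]
\end{lem}

\begin{proof}
Drop the index $i$. Let $V$ be a window that raises no alarm, let $A$ be a
prefix or suffix of $V$ with $n_A\ge1$, and let $B=V\setminus A$. If $n_B=0$,
then $\hatmu_A=\hatmu_V$. Otherwise, since $n\,r(n)$ is increasing,
\[
|\hatmu_A-\hatmu_V|=\frac{n_B}{n_V}|\hatmu_A-\hatmu_B|
\le r(n_A)+\frac{n_B\,r(n_B)}{n_V}\le r(n_A)+r(n_V)\le2r(n_A).
\]
Now $J$ is a suffix of a prefix $P$ of $W$. Apply the bound with $(A,V)=(J,P)$
and with $(A,V)=(P,W)$, and use $n_P\ge n_J$.
\end{proof}

\section{Multi-armed Bandits}\label{sec:mab}

The regret is $\Reg(T)=\sum_{t\le T}\reg(t)$, where
$\reg(t)=\max_i\mu_{i,t}-\mu_{I(t),t}$. Let $i^*$ be a best arm in round~$1$.
The initial gaps and the drift are
\[
\Delta_i=\mu_{i^*,1}-\mu_{i,1},\qquad
\eps(t)=\max_{s\le t}\max_i|\mu_{i,s}-\mu_{i,1}|.
\]

\subsection{Drift-tolerant regret}

The nonstationary theorems of KFH assume the following property of the base
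algorithm (their Definition~12).

\begin{mydef}[Drift tolerance]\label{def:dt}
An algorithm is \emph{drift tolerant}, with constant $\Cdt\ge1$, if in every
environment of at most $T$ rounds,\footnote{KFH say every abruptly or gradually
changing environment. Their Definition~1 does not limit the set of
changepoints, so this includes every sequence of means. One may also restrict
the whole paper to Bernoulli rewards, as they do for Thompson sampling.}
\begin{equation}\label{eq:dt}
\Ex\sum_t\bigl(\reg(t)-\Cdt\eps(t)\bigr)_+
\le\Cdt\sum_{i\ne i^*}\frac{\log T}{\Delta_i}.
\end{equation}
\end{mydef}

A single tiny gap makes \eqref{eq:dt} uninformative. However, the gaps depend
only on round~$1$, so we can enlarge them and pay for it in drift.

\begin{lem}[Removing the gaps]\label{lem:gapfree}
For a drift-tolerant algorithm, every environment of at most $T$ rounds, and
every $\gamma\in(0,1/2]$,
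\[
\Ex\sum_t\bigl(\reg(t)-\Cdt(\eps(t)+\gamma)\bigr)_+
\le\frac{2\Cdt K\log T}{\gamma}.
\]
\end{lem}

\begin{proof}
Define a second environment, marked by primes, that differs only in round~$1$.
Toss a coin that shows heads with probability $\gamma$. On heads, replace the
first reward by $1$ if the pulled arm is $i^*$, and by $0$ otherwise. Then
$\Delta'_i=(1-\gamma)\Delta_i+\gamma\ge\max(\gamma,\Delta_i)$ for $i\ne i^*$,
and $\eps'(t)\le\eps(t)+\gamma$. Hence, for every sequence of pulls, the sum
$Z$ in the statement is at most $Z'=\sum_t(\reg'(t)-\Cdt\eps'(t))_+$. Given
tails, the run has its original law. Since $Z'\ge0$, \eqref{eq:dt} gives
$(1-\gamma)\Ex Z\le\Ex'Z'\le\Cdt K\log T/\gamma$.
\end{proof}

\begin{myrem}
At the corresponding step, KFH take the minimum of two regret bounds for each
arm separately, although \eqref{eq:dt} controls only the sum over arms.
Lemma~\ref{lem:gapfree} shows that \eqref{eq:dt} suffices as stated.
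\end{myrem}

\section{Analysis of ADR-bandit under Global Changes}\label{sec:adr}

\subsection{The algorithm}

ADR-bandit takes a base algorithm and an integer $N\ge1$. It runs in
\emph{epochs}, each with a fresh copy of the base algorithm. The $u$-th round
of an epoch has \emph{age} $u$. An epoch is divided into blocks
$l=1,2,\dots$, and block $l$ consists of $2^{l-1}$ subblocks of $KN$ rounds.
\begin{enumerate}
\item In block $l\ge2$, pull the monitoring arm $a_{l-1}$ at the ages
$u\equiv0\pmod K$. In the last subblock of this block, also pull $a_l$ at the
ages $u\equiv1\pmod K$.
\item In all other rounds, called \emph{base rounds}, run one step of the base
algorithm.
\item The arm $a_1$ is a most pulled arm of block~$1$. For $l\ge2$, the arm
$a_l$ is one pulled most often in the base rounds of block $l$ that precede its
last subblock.
\item After each round, if the epoch so far raises an alarm, then \emph{reset}:
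the next round starts a new epoch.
\end{enumerate}
This is Algorithm~5 of KFH.\footnote{We locate the last subblock as their text
does; their pseudocode has $2^{l-1}-2$ in place of $2^l-2$. The test sees all
observed rewards and the base algorithm sees those of the base rounds, so that
its guarantee applies to these rounds, as their Lemma~17 requires. If the base
algorithm is also given the monitoring rewards, its guarantee must be assumed
for the base rounds of such a run without resets. Our proofs then go through in
the same way.}

\subsection{Properties of the algorithm}

The next two lemmas only count pulls in the schedule; they are verified in
Appendix~\ref{app:schedule}. The second is needed only for abrupt changes.

\begin{lem}[Cost of monitoring]\label{lem:cost}
In each epoch, each arm has at most $11$ times as many pulls as it has pulls in
base rounds.
\end{lem}

\begin{lem}[Pulls on both sides of a split]\label{lem:sides}
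Let $2\le n\le N$ and $u\ge KN$ be integers. In an epoch that reaches age
$u+2Kn$, let $A$ and $B$ be the windows of ages $[1,u]$ and $(u,u+2Kn]$. Then
some arm $i$ satisfies $r(n_{i,A})+r(n_{i,B})\le2r(n)$.
\end{lem}

If round $t$ belongs to an epoch with first round $t_0$, let
\[
\eps_R(t)=\max_{t_0\le s\le t}\max_i|\mu_{i,s}-\mu_{i,t_0}|.
\]
From now on, the constants in $O(\cdot)$ depend only on $\Cdt$ and on the
constants $\Cab,\Cgr$ defined below. The notation $\tilO(\cdot)$ also hides
powers of $\log T$.

\begin{lem}[Regret from resets and drift]\label{lem:reduction}
Let the base algorithm be drift tolerant. Let $Q\ge1$ and $D\ge0$ be numbers
such that, on $\EG$, there are at most $Q$ epochs and $\sum_t\eps_R(t)\le D$.
Then
\[
\Ex[\Reg(T)]=O\bigl(D+\sqrt{QKT\log T}\bigr).
\]
\end{lem}

\begin{proof}
Let $\gamma=\sqrt{QK\log T/T}$. Since $\Reg(T)\le T$, we may assume
$\gamma\le1/2$, and hence $K\le T$. Let $E_j$ be the $j$-th epoch (empty if
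there is none), let $B_j$ be its set of base rounds, and put
\[
Z_j=\sum_{t\in B_j}\bigl(\reg(t)-\Cdt(\eps_R(t)+\gamma)\bigr)_+ .
\]
Condition on the history before epoch $j$. Then $B_j$ is an initial part of a
fixed sequence of rounds, whose rewards are independent of that history. This
sequence starts at the first round of $E_j$, so its drift is at most $\eps_R$
on $B_j$. Letting the base algorithm run on the whole sequence only adds
nonnegative terms. Thus Lemma~\ref{lem:gapfree} gives
$\Ex Z_j\le2\Cdt K\log T/\gamma$.

Let $\Delta_i$ denote the gaps at the first round of $E_j$. On $E_j$ we have
$|\reg(t)-\Delta_{I(t)}|\le2\eps_R(t)$, and Lemma~\ref{lem:cost} gives
$\sum_{E_j}\Delta_{I(t)}\le11\sum_{B_j}\Delta_{I(t)}$. Therefore
\[
\sum_{E_j}\reg(t)\le11\sum_{B_j}\reg(t)+24\sum_{E_j}\eps_R(t)
\le11Z_j+11\Cdt\gamma|E_j|+(11\Cdt+24)\sum_{E_j}\eps_R(t).
\]
Sum over $j\le Q$ on $\EG$, and bound the regret by $T$ on $\EG^c$. Since
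$Z_j\ge0$,
\[
\Ex[\Reg(T)]\le\frac{22\Cdt QK\log T}{\gamma}+11\Cdt\gamma T
+(11\Cdt+24)D+6K.\qedhere
\]
\end{proof}

\subsection{Regret bounds}

\begin{thm}[Stationary case]\label{thm:stationary}
Let the environment be stationary, and let the base algorithm have expected
regret at most $R=\Cst\sum_{i\ne i^*}\log T/\Delta_i$ in it. Then ADR-bandit
satisfies $\Ex[\Reg(T)]\le11R+6K$.
\end{thm}

\begin{proof}
On $\EG$ there is no reset, by Lemma~\ref{lem:alarm}. By Lemma~\ref{lem:cost},
the regret is then at most $11$ times that of the first copy of the base
algorithm. The event $\EG^c$ contributes at most $6K$.
\end{proof}

KFH write this bound as $\Cst\sum_{i}\log T/\Delta_i+O(1)$. Their proof also
incurs a constant factor for monitoring (their Lemma~16) and an additive
$O(K)$. We display both, and do not claim the factor one.

For abrupt changes, let $T_1<\dots<T_M$, with $M\ge1$, be the rounds $t$ such
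that $\mu_{i,t}\ne\mu_{i,t+1}$ for some $i$. Put $T_0=0$, $T_{M+1}=T$, and
$\eps_m=\min_i|\mu_{i,T_m}-\mu_{i,T_m+1}|$.

\begin{assumption}[Globally abrupt changes]\label{as:abrupt}
For every $m\in[M]$ and every arm $i$,
$|\mu_{i,T_m}-\mu_{i,T_m+1}|\le\Cab\eps_m$.
\end{assumption}

\begin{thm}[Abrupt changes]\label{thm:abrupt}
Let the base algorithm be drift tolerant and let Assumption~\ref{as:abrupt}
hold. Suppose that $N\ge8\lambda/\eps_m^2$ for $1\le m\le M$ and that
$3KN\le T_{m+1}-T_m$ for $0\le m\le M$. Then
\[
\Ex[\Reg(T)]=O\bigl(\sqrt{MKT\log T}\bigr).
\]
\end{thm}

These are the conditions of KFH, in whose notation
$8\lambda/\eps_m^2=16U(\eps_m)$.

\begin{sketch}
On $\EG$, the $m$-th change causes one reset, within $O(K\lambda/\eps_m^2)$
rounds. Lemma~\ref{lem:reduction} applies with $Q=M+1$ and
$D=O(\sqrt{\lambda MKT})$. Appendix~\ref{app:abrupt} has the full proof.
\end{sketch}

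\begin{assumption}[Globally gradual changes]\label{as:gradual}
There are $b\in(0,1)$ and $\Cgr\in(0,1]$ such that, for all arms $i,j$ and
rounds $s,t$,
\[
|\mu_{i,t}-\mu_{i,s}|\le b|t-s|,\qquad
|\mu_{i,t}-\mu_{i,s}|\ge\Cgr|\mu_{j,t}-\mu_{j,s}|.
\]
\end{assumption}

\begin{thm}[Gradual changes]\label{thm:gradual}
Let the base algorithm be drift tolerant and let Assumption~\ref{as:gradual}
hold. For every $N\ge1$,
\begin{equation}\label{eq:gradual}
\Ex[\Reg(T)]=O\Bigl(\sqrt{KT\log T}+\sqrt K\,Tb^{1/3}\log^{4/3}T
+bKNT\log T\Bigr).
\end{equation}
In particular, if $b=T^{-d}$ with $d\le3/2$ and $N=\tilO((bK)^{-2/3})$, then
\[
\Ex[\Reg(T)]=\tilO\bigl(\sqrt K\,T^{1-d/3}\bigr).
\]
\end{thm}

\begin{sketch}
Lemma~\ref{lem:alarm} shows that resets are far apart, which bounds $Q$.
Lemma~\ref{lem:quiet} keeps the mean of the monitoring arm near one number
throughout a block, which bounds $D$. Appendix~\ref{app:gradual} has the full
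proof.
\end{sketch}

\begin{myrem}[Range of the parameters]
KFH state no range for $d$, but $d\le3/2$ is necessary. Stationary environments
satisfy Assumption~\ref{as:gradual} for every $b$, and their minimax regret is
$\Omega(\sqrt{KT})$ for $T\ge K$ \citep{acfs}. The proof of KFH needs $d<1$,
because it uses the positivity of $\sqrt3-\sqrt{2+d}$.

The single choice $N=1$ gives the rate $\tilO(\sqrt K\,T^{1-d/3})$ for all
$d\le3/2$ at once. Indeed, $1\le(bK)^{-2/3}$ when $bK\le1$, and otherwise
$\sqrt K\,Tb^{1/3}\ge T$.
\end{myrem}

\section{Conclusions}

The regret of ADR-bandit is governed by two quantities, the number of epochs
and the drift within them. A perturbation of the first round gives this
reduction for every drift-tolerant base algorithm. Under gradual changes, one
short lemma about the test bounds each quantity. The overlap of the monitoring
arms and the lower bound on $N$ are used only for abrupt changes.

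\begin{thebibliography}{99}\small

\bibitem[Auer et al.(2002)]{acfs}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Auer et al.(2019)]{ago}
P.~Auer, P.~Gajane, and R.~Ortner.
Adaptively tracking the best bandit arm with an unknown number of distribution
changes. In \emph{COLT}, 2019.

\bibitem[Besbes et al.(2014)]{besbes}
O.~Besbes, Y.~Gur, and A.~Zeevi.
Stochastic multi-armed-bandit problem with non-stationary rewards.
In \emph{NIPS}, 2014.

\bibitem[Besson et al.(2022)]{besson}
L.~Besson, E.~Kaufmann, O.-A. Maillard, and J.~Seznec.
Efficient change-point detection for tackling piecewise-stationary bandits.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Bifet and Gavald\`a(2007)]{bifet}
A.~Bifet and R.~Gavald\`a.
Learning from time-changing data with adaptive windowing.
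In \emph{SIAM International Conference on Data Mining}, 2007.

\bibitem[Cao et al.(2019)]{cao}
Y.~Cao, Z.~Wen, B.~Kveton, and Y.~Xie.
Nearly optimal adaptive procedure with change detection for
piecewise-stationary bandit. In \emph{AISTATS}, 2019.

\bibitem[Gafni et al.(2026)]{gafni}
T.~Gafni, G.~Iyengar, and A.~Zeevi.
The cost of learning under multiple change points. arXiv:2602.11406, 2026.

\bibitem[Garivier and Moulines(2008)]{garivier}
A.~Garivier and E.~Moulines.
On upper-confidence bound policies for non-stationary bandit problems.
arXiv:0805.3415, 2008.

\bibitem[Gerogiannis et al.(2026)]{dal}
A.~Gerogiannis, Y.-H. Huang, S.~Bose, and V.~V. Veeravalli.
Detection augmented learning in non-stationary bandit environments.
arXiv:2610.25782, 2026.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

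\bibitem[Komiyama et al.(2024)]{kfh}
J.~Komiyama, E.~Fouch\'e, and J.~Honda.
Finite-time analysis of globally nonstationary multi-armed bandits.
\emph{Journal of Machine Learning Research}, 25(112):1--56, 2024.
arXiv:2107.11419.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lepski(1990)]{lepski}
O.~V. Lepski.
On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory of Probability and Its Applications}, 35(3), 1990.

\bibitem[Mazzetto and Upfal(2023)]{mazzetto}
A.~Mazzetto and E.~Upfal.
An adaptive algorithm for learning with unknown distribution drift.
arXiv:2305.02252, 2023.

\bibitem[Mukherjee and Maillard(2019)]{mukherjee}
S.~Mukherjee and O.-A. Maillard.
Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits.
arXiv:1905.13159, 2019.

\bibitem[Wei and Luo(2021)]{weiluo}
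C.-Y. Wei and H.~Luo.
Non-stationary reinforcement learning without prior knowledge: an optimal
black-box approach. In \emph{COLT}, 2021.

\bibitem[Zhuang et al.(2026)]{zhuang}
Y.~Zhuang, K.~Yang, and X.~Chen.
Adaptive requesting in decentralized edge networks via non-stationary bandits.
arXiv:2601.08760, 2026.

\end{thebibliography}

\appendix

\section{Lemmas}

\subsection{Concentration: proof of Proposition~\ref{prop:good}}
\label{app:good}

Hoeffding's lemma states that $\Ex e^{\theta(X-\Ex X)}\le e^{\theta^2/8}$ for
every random variable $X\in[0,1]$ and real $\theta$ \citep{hoeffding}. Fix an
arm $i$ and $s,n\in[T]$. Let $S$ be the sum of $x_{i,t}-\mu_{i,t}$ over the
first $n$ pulls of $i$ from round $s$ on, or over all such pulls if there are
fewer. Whether a round contributes is decided before its reward is seen. So the
running product of $e^{\theta(x_{i,t}-\mu_{i,t})-\theta^2/8}$ over the
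contributing rounds is a supermartingale, and
$\Ex e^{\theta S}\le e^{n\theta^2/8}$. Markov's inequality with
$\theta=\pm4\rho(n)$ gives
\[
\Pr[|S|>n\rho(n)]\le2e^{-2n\rho(n)^2}=2eT^{-3}.
\]
Take a union bound over the $KT^2$ triples $(i,s,n)$. \qed

\subsection{Monitoring: proofs of Lemmas~\ref{lem:cost} and~\ref{lem:sides}}
\label{app:schedule}

By the pigeonhole principle, $a_1$ has at least $N$ base pulls in block~$1$.
For $l\ge2$, the number of base pulls of $a_l$ in block $l$ at the time of its
selection is at least
\begin{equation}\label{eq:pigeon}
(2^{l-1}-1)(K-1)N/K\ge(2^{l-1}-1)N/2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The selection of $a_1$ causes at most $2N$ monitoring pulls. For $l\ge2$, that
of $a_l$ causes at most $(2^l+1)N\le10(2^{l-1}-1)N/2$. Charge these pulls to
the base pulls of the same arm in block $l$. Each base pull is charged at most
$10$ times.
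\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sides}]
It suffices to find an arm for which $(n_{i,A},n_{i,B})$ is at least $(n,n)$,
$(3n/4,3n/2)$, or $(3n/2,3n/4)$, because $\sqrt{4/3}+\sqrt{2/3}<2$. Let
$l\ge2$ be the block containing age $u+1$.

If this age is not in the last subblock, take $a_{l-1}$. It has at least $N$
pulls in the last subblock of block $l-1$, and at least $n$ pulls at ages in
$(u,u+Kn]$.

If it is in the last subblock and $u\ge9KN/4$, take $a_l$. It has at least
$3N/4$ pulls in $A$: use \eqref{eq:pigeon}, and for $l=2$ add the at least
$N/4$ monitoring pulls after age $2KN$. It is pulled in each of the at least
$2n-1\ge3n/2$ age intervals $(kK,(k+1)K]$ contained in $B$.

Otherwise $l=2$ and $2KN\le u<9KN/4$, and we take $a_1$. It has at least $2N$
pulls in $A$. It is pulled at every multiple of $K$ in $(u,3KN]$, and hence at
least $\min(2n,3N/4)$ times in $B$.\footnote{KFH assert that a monitoring arm
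has $N$ pulls on each side. For $a_2$, only $(K-1)N/K$ pulls are guaranteed at
its selection, which is why we use three cases.}
\end{proof}

\section{Proofs of the Regret Bounds}

In both proofs we work on $\EG$ and find $Q$ and $D$ for
Lemma~\ref{lem:reduction}.

\subsection{Abrupt environment: proof of Theorem~\ref{thm:abrupt}}
\label{app:abrupt}

\textit{Epochs.} Let $n_m=\lceil8\lambda/\eps_m^2\rceil$, so that
$2\le n_m\le N$ and $r(n_m)\le\eps_m/4$. Put $\tau_0=0$. We show by induction
on $m\in[M]$ that the $m$-th reset follows a round
$\tau_m\in(T_m,T_m+2Kn_m]$.

By the induction hypothesis, $T_{m-1}\le\tau_{m-1}\le T_{m-1}+2KN$. So
$A=(\tau_{m-1},T_m]$ has at least $KN$ rounds, and the means are constant on
it. By Lemma~\ref{lem:alarm}, no reset occurs in $A$. The means are also
constant on $B=(T_m,T_m+2Kn_m]$. If the epoch reaches the last round of $B$,
the arm given by Lemma~\ref{lem:sides} has
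$r(n_{i,A})+r(n_{i,B})\le\eps_m/2$, and so
\[
|\hatmu_{i,A}-\hatmu_{i,B}|\ge\eps_m-r(n_{i,A})-r(n_{i,B})
\ge r(n_{i,A})+r(n_{i,B}).
\]
This is an alarm, which completes the induction. Lemma~\ref{lem:alarm} excludes
resets after $\tau_M$, so we take $Q=M+1$.

\medskip\noindent
\textit{Drift.} We have $\eps_R(t)\le\Cab\eps_m$ on $(T_m,\tau_m]$, and
$\eps_R(t)=0$ outside these windows. Since $n_m\eps_m^2\le9\lambda$ and
$Kn_m\le KN\le T/M$,
\[
\sum_t\eps_R(t)\le2\Cab\sum_{m=1}^M\sqrt{K\cdot Kn_m\cdot n_m\eps_m^2}
\le6\Cab\sqrt{\lambda MKT}=:D.
\]
Lemma~\ref{lem:reduction} gives the theorem. \qed

\subsection{Gradual environment: proof of Theorem~\ref{thm:gradual}}
\label{app:gradual}

\textit{Epochs.} By Lemma~\ref{lem:alarm}, an epoch $E$ that ends in a reset
has $b|E|\ge(2\lambda|E|)^{-1/2}$, that is, $|E|\ge(2\lambda b^2)^{-1/3}$. So
we take $Q=1+T(2\lambda b^2)^{1/3}$.

\medskip\noindent
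\textit{Drift.} Put
\[
n=N+\bigl\lfloor\lambda^{1/3}(bK)^{-2/3}\bigr\rfloor,\qquad
\eta=bKn+5r(n)\le bKN+6(\lambda bK)^{1/3}.
\]
Fix a round $t$, and let $W$ consist of the earlier rounds of its epoch. No
prefix of $W$ raises an alarm. The blocks cut $W$ into at most $\log_2T$
pieces. We claim that every arm has oscillation at most $2\eta/\Cgr$ on each
piece.

This is clear for a piece of at most $Kn$ rounds. A longer piece lies in a
block $l\ge2$, since $n\ge N$. Each round $s$ of the piece lies in a window $J$
of exactly $Kn$ rounds inside the piece, and $J$ contains at least $n$ pulls of
$a=a_{l-1}$. The speed limit, the event $\EG$, and Lemma~\ref{lem:quiet} give
\[
|\mu_{a,s}-\hatmu_{a,W}|
\le|\mu_{a,s}-\mu_{a,J}|+|\mu_{a,J}-\hatmu_{a,J}|
+|\hatmu_{a,J}-\hatmu_{a,W}|
\le bKn+r(n)+4r(n)=\eta.
\]
Since $\hatmu_{a,W}$ does not depend on $s$, arm $a$ has oscillation at most
$2\eta$ on the piece. Assumption~\ref{as:gradual} now gives the claim.

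The step that follows each piece moves a mean by at most $b\le\eta$. Hence
$\eps_R(t)\le3\eta\log_2T/\Cgr$, and we take $D=3T\eta\log_2T/\Cgr$.
Lemma~\ref{lem:reduction} gives \eqref{eq:gradual}. For the last assertion of
the theorem, $d\le3/2$ implies $\sqrt T\le Tb^{1/3}$, and
$N=\tilO((bK)^{-2/3})$ implies $bKN=\tilO((bK)^{1/3})$. \qed

\end{document}
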